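\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pdata}{p_{\rm data}}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Sharp total variation thresholds for\\ few-step consistency sampling of smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a Consistency Model (CM) must be for $k$ calls to give a sample that is correct in total variation (TV). We use the assumptions of Lyu, Chen and Feng in continuous time: the data have second moment $O(d)$, the scores and the CM are $O(1)$-Lipschitz, and the score and consistency errors are at most $\eps$ in $L^2$ at all times. For fixed $k$ the threshold is $\eps=d^{-1/(4(2^k-1))}$. If $\eps$ is smaller by a power of $d$, multistep consistency sampling with a final noise injection has vanishing TV error. If $\eps$ is larger by a power of $d$, every black-box sampler with $k$ calls has worst-case TV error tending to one. This lower bound holds for strongly log-concave data, and for samplers that also make $o(\log^2 d)$ calls to the score model or to the exact potential and its gradient. For a small constant $\eps$, it follows that $(1+o(1))\log_2\log d$ calls are necessary and sufficient for TV error $1/2$, while one-step generation followed by any corrector needs $\Omega(\log^2 d)$ calls.
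\end{abstract}

\section{Introduction}

Consistency Models (CMs) \cite{song} replace the iterative sampler of a diffusion model by a learned map from a noisy point to a clean one. One call to this map gives a sample. Further calls, separated by injections of noise, are meant to improve it.

Lyu, Chen and Feng \cite{lyu} proved the first convergence guarantee for CMs. If the score and consistency errors are at most $\eps$, one call has Wasserstein error $O(\eps)$, up to a logarithm and a Lipschitz constant. Their total variation (TV) guarantees cost much more. Smoothing the output requires $\eps\lesssim d^{-1/2}$, however many consistency steps are taken. A Langevin corrector avoids this requirement, but it uses order $\sqrt d$ score evaluations, so the sampler is no longer a few-step method. They ask for a better route to TV.

This leaves two questions. How much does each additional call buy? And could a sampler of a different kind make better use of the same networks? We answer both, at the level of exponents of $d$.

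\subsection{Our contributions}

We work under the following conditions, stated precisely in Section~\ref{sec:asmp}.

\medskip\noindent
{\bf A1} The data have second moment $O(d)$, and the scores of the forward process are $O(1)$-Lipschitz.\\
{\bf A2} The CM is $O(1)$-Lipschitz. The score error and the continuous-time consistency error are at most $\eps$ in $L^2$ at every time.

\begin{thm}[informal]
Fix $k\ge1$, let $\eps=d^{-a}$ with $a\ge0$, and put
\[
a_k=\frac1{4(2^k-1)}.
\]
If $a>a_k$, then under {\bf A1} and {\bf A2} a sampler with $k$ calls to the CM has TV error tending to $0$ as $d\to\infty$. If $a<a_k$, every black-box sampler with $k$ calls to the CM and $o(\log^2d)$ calls to the score model has TV error tending to $1$ on some instances satisfying {\bf A1} and {\bf A2}.
\end{thm}

One, two and three calls therefore tolerate errors of about $d^{-1/4}$, $d^{-1/12}$ and $d^{-1/28}$, and no more. The threshold is attained by the multistep sampler of \cite{song}, ended with one more noise injection, when each time point is proportional to the square of the previous one.

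{\bf The cost of a dimension-free guarantee.} Under {\bf A1} and {\bf A2}, about $\log_2\log(d/\eps)$ calls give TV error $O(\eps)$, with no corrector and no score evaluations. For a small constant $\eps$ this count is optimal, including its leading constant.

{\bf Correctors cannot match consistency steps.} If $\eps\ge d^{-1/5}$, a black-box sampler that uses the CM at only one noise level needs $\Omega(\log^2d)$ calls in the worst case. This holds even with exact access to the potential of the data and its gradient. For small constant $\eps$, consistency steps are thus exponentially more efficient than any such corrector, or any sampler that uses only the score model.

\subsection{Prior works}

{\bf Upper bounds for CMs.} After \cite{lyu}, consistency training and statistical rates were studied in \cite{li,dou}, and the stability of multistep sampling in \cite{spag}. Jain et al.\ \cite{jain} obtain KL guarantees with $O(\log(d/\eps))$ steps in the smooth case, for models that can also map to intermediate times.

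The closest work is that of Chen, Zhang, Oertell and Sun \cite{czos}, who bound the TV error of smoothed multistep sampling for a general schedule. Our upper bound uses their data-processing argument. Optimizing the schedule in their estimate would already give the exponent $4a_k$ and a doubly logarithmic number of steps. We reach $a_k$ with a sharper estimate of the smoothing bias. Our main contribution is the matching lower bound.

{\bf Lower bounds for sampling.} Sabour et al.\ \cite{ayf} show that extra steps of the standard multistep sampler can increase its error. Polynomial lower bounds for diffusion samplers are proved in \cite{xp,kw}. Those bounds do not assume {\bf A1} and do not give the sampler a CM; \cite{xp} lists distilled generators as an open direction. For log-concave targets with constant condition number, Chewi et al.\ \cite{chewi} prove a lower bound of order $\log d$ using Gaussians. Our bound gives order $\log^2d$ in that setting, using non-Gaussian targets.

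{\bf Tools.} The hard targets are built from spherical spin glass Hamiltonians \cite{cs}. Adaptive queries are handled by Gaussian conditioning, as in \cite{bolt,bm} and, for gradient methods on isotropic fields, in \cite{bd}. The factor $e^{-C\sqrt N}$ in Lemma~\ref{lem:poly} comes from a product estimate of the kind used by Newman \cite{newman}.

\section{Preliminary}

\subsection{Diffusion Models}

Let $\gamma=\mathcal N(0,I_d)$. The forward process is the Ornstein--Uhlenbeck (OU) process. Its generator is $\cL=\Delta-x\cdot\nabla$, and its kernel $P_t$ sends $x$ to $\mathcal N(e^{-t}x,(1-e^{-2t})I_d)$. Write $p_t=\pdata P_t$. The probability flow ODE
\begin{equation}\label{eq:ode}
\dot x_t=-x_t-\nabla\log p_t(x_t),\qquad x_0\sim\pdata,
\end{equation}
has marginals $p_t$. A score model $s(x,t)$ approximates $\nabla\log p_t(x)$.

\subsection{Consistency Models}

A CM is a map $f(x,t)$ with $f(x,0)=x$ that is trained to be constant along \eqref{eq:ode}, with $s$ in place of the score. Its consistency residual is
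\[
\mathcal Rf(x,t)=\partial_tf(x,t)-\nabla_x f(x,t)\,\big(x+s(x,t)\big).
\]
Given times $t_1,\dots,t_{k+1}>0$ and independent $y_1,\xi_1,\dots,\xi_k\sim\gamma$, the multistep sampler is
\begin{equation}\label{eq:multi}
y_{i+1}=e^{-t_{i+1}}f(y_i,t_i)+\sqrt{1-e^{-2t_{i+1}}}\,\xi_i,\qquad i=1,\dots,k.
\end{equation}
Its output is $y_{k+1}$, whose law we denote by $q_k$. The last noise injection needs no network call.

\section{Main Results}

\subsection{Assumptions}\label{sec:asmp}

Throughout, $L\ge2$, $d\ge16$ and $0<\eps\le1$.

\begin{asmp}\label{a1}
$\pdata$ has a positive $C^2$ density and $\E_{\pdata}|x|^2\le Ld$. For all $t\ge0$, $\nabla\log p_t$ is $L$-Lipschitz.
\end{asmp}
\begin{asmp}\label{a2}
For all $t\ge0$, $\|s(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}\le\eps$.
\end{asmp}
\begin{asmp}\label{a3}
$f$ is $C^1$ and $f(x,0)=x$. For all $t\ge0$, $f(\cdot,t)$ is $L$-Lipschitz and $\|\mathcal Rf(\cdot,t)\|_{L^2(p_t)}\le\eps$.
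\end{asmp}

These are the assumptions of \cite{lyu} with the training mesh and the early stopping time sent to zero. We call a triple $(\pdata,s,f)$ that satisfies them an \emph{instance}. The lower bound applies to the following class of algorithms.

\begin{defn}
An \emph{$(N,k)$-sampler} is a randomized algorithm that knows $d,L,\eps$, has unlimited computation, and outputs a point of $\R^d$. On every execution it makes at most $N$ adaptive calls, each of one of three kinds:
\begin{enumerate}
\item a CM call, which returns $f(x,t)$;
\item a score call, which returns $s(x,t)$;
\item an exact call, which returns $F(x)-F(0)$ and $\nabla F(x)$, where $F=-\log\pdata$.
\end{enumerate}
Its CM calls use at most $k$ distinct times $t$, which may be chosen adaptively.
\end{defn}

The sampler \eqref{eq:multi} is a $(k,k)$-sampler. The class also contains high-order solvers, Langevin and Metropolis correctors, and methods that combine several CM outputs.

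\subsection{TV guarantee for multistep consistency sampling}

\begin{thm}[see Appendix~\ref{app:upper}]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold.
\begin{enumerate}
\item Let $k\ge1$ and $\lambda=(\eps/\sqrt d)^{2/(2^{k+1}-1)}$. Take $t_1=\log(d/\eps)$ and $t_{i+1}=\lambda^{2^i-1}$ for $1\le i\le k$. Then
\[
\TV(q_k,\pdata)\lesssim L\big(k+\log(d/\eps)\big)\,\eps\,\big(\sqrt d/\eps\big)^{1/(2^{k+1}-1)}.
\]
\item There is a schedule, depending only on $d$ and $\eps$, with
\[
k\le\log_2\log(d/\eps)+\log_2\log\log(d/\eps)+O(1)
\quad\text{and}\quad \TV(q_k,\pdata)\lesssim L\eps .
\]
\end{enumerate}
\end{thm}

\subsection{A lower bound for all black-box samplers}

\begin{thm}[see Appendices~\ref{app:poly}--\ref{app:lower}]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $N,k\ge1$ and $K=e^{C\sqrt N}(\log d)^C$, and suppose that
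\begin{equation}\label{eq:cond}
(K/\eps)^{4(2^k-1)}\le d .
\end{equation}
Then for every $(N,k)$-sampler there is an instance, with $L=2$ and $\frac12I\preceq\nabla^2F\preceq\frac32I$, on which the output law $q$ satisfies
\[
\TV(q,\pdata)\ge1-1/d .
\]
\end{thm}

The hard target is a Gaussian tilted by random ripples of many degrees $n$. A ripple of degree $n$ matters in TV, but it moves mass by only about $n^{-1/2}$. A CM may have error $\eps t$ at time $t$, so it can omit this ripple once $t\gg1/(\eps\sqrt n)$. At times $t\ll1/n$, a CM call is no more useful for this ripple than a score call. A call at time $t$ therefore handles only the degrees between $1/t$ and $1/(\eps t)^2$. Starting from degree one, $k$ noise levels reach degree $\eps^{-2(2^k-1)}$, while Assumption~\ref{a1} allows degrees up to about $\sqrt d$.

To turn this picture into a proof, we show that the ripple values at the output of any sampler are close to a short exponential sum in $n$. At a true sample they are close to a large constant. A polynomial that annihilates the exponential sum separates the two cases.

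\begin{rmk}
The hard instances also satisfy the discrete consistency assumption of \cite{lyu} on every grid starting at $0$ with mesh at most $1/d$. See Appendix~\ref{app:grid}.
\end{rmk}

\subsection{The optimal number of calls}

Fix $L\ge2$. Let $\mathcal E(N,k)$ be the infimum, over $(N,k)$-samplers, of the worst-case TV error over all instances. The next three results are proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:threshold}
Fix $k\ge1$ and $a\ge0$. Let $\eps=d^{-a}$ and $k\le N=o(\log^2d)$. As $d\to\infty$,
\[
\mathcal E(N,k)\to0\ \text{ if } a>a_k,\qquad \mathcal E(N,k)\to1\ \text{ if } a<a_k .
\]
\end{cor}

\begin{cor}\label{cor:loglog}
There is a universal $c>0$ such that, for fixed $\eps\le c/L$, the least $N$ with $\mathcal E(N,N)\le1/2$ is $\log_2\log d+O(\log\log\log d)$ as $d\to\infty$.
\end{cor}

\begin{cor}\label{cor:corrector}
There is a universal $c>0$ such that $\mathcal E(N,1)\ge1-1/d$ whenever $d$ is large enough, $\eps\ge d^{-1/5}$ and $N\le c\log^2d$.
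\end{cor}

Corollary~\ref{cor:corrector} covers one-step generation followed by any corrector. It also covers samplers that never call the CM.

\section{Conclusion}

For smooth data and errors that are uniform in time, multistep consistency sampling attains the best TV threshold exponent for every fixed number of calls. No black-box use of $o(\log^2d)$ further score or exact calls improves it.

The results have three limitations. First, the exponents are proved for the error model of \cite{lyu}; if errors grow as $t\to0$, the lower bound remains valid but the upper bound may fail. Second, we locate the transition between TV error near $0$ and near $1$, but not the optimal rate once the error is small. Third, we do not know whether $O(\log^2d)$ score calls suffice in Corollary~\ref{cor:corrector}.

\appendix
\section{Common Symbols}
\begin{itemize}
\item $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.
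\item $|\cdot|$ is the Euclidean norm of a vector or tensor. $\|\nabla^jh\|$ is the operator norm of the $j$-th derivative, viewed as a multilinear form.
\item $\nabla_{\mathbb S}$ and $\Delta_{\mathbb S}$ are the gradient and Laplacian on the unit sphere $\mathbb S\subset\R^d$.
\item $g\sharp\mu$ is the push-forward of $\mu$ by $g$. For subspaces $R'\subset R$, $R\ominus R'$ is the orthogonal complement of $R'$ in $R$.
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Parts (i) and (ii) of the next lemma are versions of estimates in \cite{lyu}.

\begin{lem}\label{lem:three}
Under Assumptions~\ref{a1}--\ref{a3}, for all $t>0$:
\begin{enumerate}
\item[(i)] $\TV(\mu P_t,\nu P_t)\le W_1(\mu,\nu)/(2\sqrt{e^{2t}-1})$ for all probability measures $\mu,\nu$;
\item[(ii)] $W_1(f(\cdot,t)\sharp p_t,\pdata)\le(1+L)\eps t$;
\item[(iii)] $\TV(p_t,\pdata)\le2L\sqrt d\,t$.
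\end{enumerate}
\end{lem}

\begin{proof}
(i) For point masses this is Pinsker's inequality for two Gaussians. Integrate over a coupling.

(ii) Along \eqref{eq:ode} we have $\frac{d}{dt}f(x_t,t)=\mathcal Rf+\nabla f\,(s-\nabla\log p_t)$, which has $L^2$ norm at most $(1+L)\eps$. Integrate in time and use $f(x_0,0)=x_0$.

(iii) Let $b=x+\nabla\log p_t$. Then $\partial_tp_t=p_t\,(\operatorname{div}b+b\cdot\nabla\log p_t)$. For a smooth compactly supported vector field $v$, integration by parts gives Bochner's identity
\[
\E_{p_t}(\operatorname{div}v+v\cdot\nabla\log p_t)^2=\E_{p_t}\big[\operatorname{tr}((\nabla v)^2)-v^\top(\nabla^2\log p_t)v\big].
\]
Here $\E_{p_t}|x|^2\le Ld$ and $\E_{p_t}|\nabla\log p_t|^2=-\E_{p_t}\Delta\log p_t\le Ld$, so $\E_{p_t}|b|^2\le4Ld$. Apply the identity to cutoffs of $b$ and use Fatou's lemma. By Cauchy--Schwarz,
\[
\|\partial_tp_t\|_{L^1}^2\le(L+1)^2d+4L^2d\le9L^2d .
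\]
Integrating in time proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
By data processing and parts (i) and (ii),
\[
\TV(\mathrm{law}(y_{i+1}),p_{t_{i+1}})\le\TV(\mathrm{law}(y_i),p_{t_i})+\frac{(1+L)\eps t_i}{2\sqrt{e^{2t_{i+1}}-1}} .
\]
Take $t_1=\log(d/\eps)$. Since $\gamma P_t=\gamma$ and $W_1(\gamma,\pdata)\le2\sqrt{Ld}$, part (i) gives $\TV(\gamma,p_{t_1})\lesssim L\eps$. With part (iii) we obtain
\begin{equation}\label{eq:sum}
\TV(q_k,\pdata)\lesssim L\eps+L\eps\sum_{i=1}^k\frac{t_i}{\sqrt{e^{2t_{i+1}}-1}}+L\sqrt d\,t_{k+1}.
\end{equation}

For the first schedule, the first summand is at most $t_1\lambda^{-1/2}$ and each later one is at most $\lambda^{-1/2}$. Also $\sqrt d\,t_{k+1}=\eps\lambda^{-1/2}$. This proves the first claim.

For the second claim, set $t_{i+1}=\sqrt{t_i}$ as long as $t_i>2$. This takes at most $\log_2\log t_1+O(1)$ steps, and their summands total $O(\sum_it_ie^{-\sqrt{t_i}})=O(1)$. Then continue with the times
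\[
\tau_j=2^{-j-2^j},\qquad 0\le j\le\lceil\log_2\log_2(d/\eps)\rceil .
\]
The move to $\tau_0=1/2$ contributes $O(1)$. The remaining summands are at most $\tau_j/\sqrt{2\tau_{j+1}}=2^{-j/2}$. The last time is at most $\eps/d$, so \eqref{eq:sum} is $O(L\eps)$.
\end{proof}

\subsection{An annihilating polynomial}\label{app:poly}

\begin{lem}\label{lem:poly}
Let $N\ge1$ and $\eta=e^{-20\sqrt N}$. Consider at most $N$ objects, each either a point $z_i\in(0,1]$ or an interval $[z_i^-,z_i^+]\subset(0,1]$ with $z_i^-<z_i^+\le e^\eta z_i^-$. There is a real polynomial $P(z)=\sum_{1\le j\le\eta^{-3}}\beta_jz^j$ such that
\[
P(1)=1,\qquad\sum_j|\beta_j|\le\eta^{-1},
\]
$P'(z_i)=0$ at every point, and $P(z_i^-)=P(z_i^+)$ for every interval.
\end{lem}

\begin{proof}
We construct a multiple $Q$ of $P'$.

\emph{Construction.} Let $\Omega$ be the union of the intervals. Its length is at most $N\eta$. Cut $\Omega$ at all the endpoints, and then halve each piece. This gives cells $I_1,\dots,I_{M'}$ with disjoint interiors. Append each point twice, as a cell of length zero. The total number of cells is $M\le4N$.

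Put $r=\lceil\eta^{-2}\rceil$, $w_l=e^{-\eta}\min I_l$ and
\[
T_l(z)=\sum_{j<r}(w_lz)^j=\frac{1-(w_lz)^r}{1-w_lz}.
\]
Note that $w_l^r\le e^{-1/\eta}\le\eta$. The polynomial $Q_0=\prod_{l\le M}T_l\cdot\prod_{\text{points}}(z-z_i)^2$ is nonnegative on $[0,1]$ and has finitely many zeros.

By linear algebra, some nonzero real polynomial $Q_1$ of degree at most $M'$ satisfies $\int_{I_l}Q_0Q_1=0$ for all $l\le M'$. It has a root in the interior of each of these $M'$ cells, so these are all its roots. Taking $Q_1$ monic, we get
\[
Q:=Q_0Q_1=\prod_{l\le M}(z-\zeta_l)T_l(z),\qquad \zeta_l\in I_l,\qquad w_l\le\zeta_l\le e^{2\eta}w_l .
\]
The roots of $Q_1$ come in pairs that lie in the same piece of $\Omega$. Hence $Q\ge0$ on $[0,1]\setminus\Omega$. Moreover $Q$ vanishes at each given point, and has integral zero over each given interval and over $\Omega$.

\emph{Upper bound.} For complex $z$ with $|z|=1$,
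\[
|z-\zeta_l|^2=(1-\zeta_l)^2+\zeta_l|z-1|^2\le e^{2\eta}|z-w_l|^2=e^{2\eta}|1-w_lz|^2 .
\]
Each factor of $Q$ thus has modulus at most $e^\eta(1+\eta)$. So $|Q|\le e^{8N\eta}\le2$ on the closed unit disc.

\emph{Lower bound.} Let $z=\tanh u$ with $0\le u\le\sqrt N$. Both $1-z$ and $dz/du$ are at least $e^{-2\sqrt N}$. Since $\zeta_l-w_l\le2\eta$, we have $1-w_lz\le(1-\zeta_lz)(1+2\eta e^{2\sqrt N})$. Write $\zeta_l=\tanh u_l$, allowing $u_l=\infty$. Then
\[
|Q(z)|\ge\Big(\frac{1-\eta}{1+2\eta e^{2\sqrt N}}\Big)^M\prod_l\frac{|z-\zeta_l|}{1-\zeta_lz}\ge\frac12\prod_l\tanh|u-u_l| .
\]
Now $\int_\R-\log\tanh|u|\,du=\pi^2/4$. By Jensen's inequality, the average of the last product over $[0,\sqrt N]$ is at least $e^{-\pi^2\sqrt N}$. Hence $\int_0^1|Q|\ge\frac12e^{-12\sqrt N}$, and
\[
\int_0^1Q=\int_{[0,1]\setminus\Omega}|Q|\ge\tfrac12e^{-12\sqrt N}-2N\eta\ge\tfrac14e^{-12\sqrt N}.
\]

Set $P(z)=\int_0^zQ\big/\int_0^1Q$. Its degree is $Mr+1\le\eta^{-3}$. By Parseval's identity, the coefficient vector of $Q$ has Euclidean norm at most $2$. Cauchy--Schwarz then gives
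\[
\sum_j|\beta_j|\le2\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\cdot4e^{12\sqrt N}\le\eta^{-1}. \qedhere
\]
\end{proof}

\subsection{The hard instances}\label{app:hard}

Assume \eqref{eq:cond}. We may take $k\le N$, since decreasing $k$ preserves \eqref{eq:cond}. Define
\begin{gather*}
\eta=e^{-20\sqrt N},\qquad\Lambda=\lfloor\eta^{-3}\rfloor,\qquad\ell=\sqrt{\log d},\qquad\kappa=2N+6\ell,\\
B=3\kappa/\eta,\qquad J=(k+1)\Lambda,\qquad\Theta=C_1BJ\ell,\qquad D=\Theta/\eps .
\end{gather*}
Here $C_1\ge10$ is a large universal constant, and the constants hidden in $\lesssim$ do not depend on it. We then choose $C$ in Theorem~\ref{thm:lower} so large that $K\ge\Theta^{10}$. Since $d\ge K^4$, we may also assume that $d$ exceeds any given universal constant.

Let $A=\lceil(2D/\eta)^2\rceil$, $m_0=2$ and $m_{l+1}=Am_l^2$. The set of degrees is
\[
S=\{jm_l:\ 1\le j\le\Lambda,\ 0\le l\le k\}.
\]
All degrees are even, and $|S|\le J$. The largest is $n_*=2\Lambda(2A)^{2^k-1}$. Since $2A\le10\Theta^4/\eps^2$, condition \eqref{eq:cond} gives
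\begin{equation}\label{eq:par}
n_*\le\Theta\,(10\Theta^4/K^2)^{2^k-1}\sqrt d\le\Theta^{-2}\sqrt d,\qquad \Theta^{10}d^{-1/4}\le\eps\le1 .
\end{equation}

Let $G=(G_n)_{n\in S}$ be a standard Gaussian vector in $\mathcal H=\bigoplus_{n\in S}(\R^d)^{\otimes n}$. Fix smooth functions $\chi,\theta:[0,\infty)\to[0,1]$ such that
\begin{itemize}
\item $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$;
\item $\theta=1$ on $[0,1]$, $\theta=0$ on $[2,\infty)$, and $|\theta'|\le2$.
\end{itemize}
Put
\begin{gather*}
H_n(x)=\langle G_n,x^{\otimes n}\rangle,\qquad h_n(x)=\chi(|x|/\sqrt d)\,H_n(x/|x|),\\
\varphi_t=B\sum_{n\in S}e^{-nt}h_n,\qquad \alpha_n(t)=(1-e^{-nt})\,\theta(t\sqrt n/D).
\end{gather*}
The target and the two networks are
\begin{equation}\label{eq:inst}
\pdata=Z^{-1}e^{\varphi_0}\gamma,\qquad s(x,t)=-x+\nabla\varphi_t(x),\qquad f(x,t)=x+B\sum_{n\in S}\frac{\alpha_n(t)}n\nabla h_n(x),
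\end{equation}
where $Z=\E_\gamma e^{\varphi_0}$. We will distinguish true samples from generated ones by the set
\[
\mathcal T=\big\{x:\ |x|\ge\sqrt d/2,\ \ |H_n(x/|x|)-B|\le\kappa\ \text{ for all }n\in S\big\}.
\]

\begin{lem}\label{lem:field}
With probability at least $0.9$, for all $n\in S$ and $x\in\R^d$,
\begin{align}
\|\nabla^jh_n(x)\|&\lesssim\ell\,n^{j/2}d^{(1-j)/2},\qquad 0\le j\le3,\label{eq:der}\\
|\nabla(\cL+n)h_n(x)|&\lesssim n^{3/2}d^{-1/2}\Big(\ell+\ell\,\big||x|-\sqrt d\big|+|h_n(x)|\Big).\label{eq:eig}
\end{align}
\end{lem}

\begin{proof}
We use a standard consequence of Dudley's entropy bound and Gaussian concentration. Suppose a centered Gaussian process on a subset of $\mathbb S\times\mathbb S$ has variance at most $\sigma^2$, where $\sigma\ge1$. Suppose also that its canonical metric is at most $d^{O(1)}$ times the Euclidean one. Then its absolute supremum is $O(\sigma\ell\sqrt d)$ with probability at least $1-e^{-d}$. The metric condition holds for each process below, by the product rule and $n\le d$. We take a union bound over $n\in S$.

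For $\omega,v\in\mathbb S$, consider the $j$-th derivative of $x\mapsto H_n(x/|x|)$ at $\omega$ in the direction $v$. Its variance is $\partial_a^j\partial_b^j\varrho(a,b)^n$ at $a=b=0$, where
\[
\varrho(a,b)=\frac{1+(a+b)c+ab}{\sqrt{(1+2ac+a^2)(1+2bc+b^2)}},\qquad c=\langle\omega,v\rangle .
\]
The function $\varrho$ is holomorphic near $0$ and equals $1+O(|a|^2+|b|^2)$, uniformly in $c$. Cauchy's estimate on a polydisc with radius of order $n^{-1/2}$ bounds the variance by $O(n^j)$. The supremum is therefore $O(n^{j/2}\ell\sqrt d)$. Homogeneity and Leibniz's rule give \eqref{eq:der}.

For $|x|\le\sqrt d/2$, \eqref{eq:der} gives
\[
|\nabla(\cL+n)h_n|\le d\|\nabla^3h_n\|+\sqrt d\,\|\nabla^2h_n\|+(n+1)|\nabla h_n|\lesssim\ell n^{3/2}.
\]
This implies \eqref{eq:eig} in that region, because $\big||x|-\sqrt d\big|\ge\sqrt d/2$ there.

For larger $|x|$, let $W_n=\Delta_{\mathbb S}H_n+n(d-1)H_n$ on $\mathbb S$. Differentiating along great circles gives $W_n(\omega)=\langle G_n,w_n(\omega)\rangle$ with
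\[
w_n(\omega)=2\sum_{a<b}(I-\omega\omega^\top)_{ab}.
\]
Subscripts name tensor slots, and all other slots hold $\omega$. For a unit vector $v\perp\omega$,
\[
\partial_vw_n=-2(n-1)\sum_av_a+2\sum_{a<b}\ \sum_{c\ne a,b}(I-\omega\omega^\top)_{ab}\,v_c .
\]
Two terms are orthogonal unless they have the same set of slots perpendicular to $\omega$. Hence $|w_n|^2\le2n^2d$ and $|\partial_vw_n|^2\le10n^3d$. It follows that $|W_n|+|\nabla_{\mathbb S}W_n|\lesssim\ell n^{3/2}d$ on $\mathbb S$.

For $|x|\ge\sqrt d/2$ the function $h_n$ is homogeneous of degree zero, so
\[
(\cL+n)h_n=n\Big(1-\frac{d-1}{|x|^2}\Big)h_n+\frac{W_n(x/|x|)}{|x|^2}.
\]
The bracket is $O\big((1+\big||x|-\sqrt d\big|)/\sqrt d\big)$, and its gradient is $O(d^{-1/2})$. Differentiating proves \eqref{eq:eig}.
\end{proof}

\begin{lem}\label{lem:typical}
With probability at least $0.9$, we have $\pdata(\mathcal T)\ge1-2d^{-2}$, and for all $t\ge0$ and $n\in S$,
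\begin{equation}\label{eq:mom}
\E_{p_t}(|x|-\sqrt d)^2+\E_{p_t}h_n^2\lesssim\Theta^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $V=B^2|S|$. By \eqref{eq:par}, $V\le\Theta^2\le d^{1/20}$. Let $Z'$ be the average of $\exp(B\sum_nH_n)$ over $\mathbb S$, so that $\E Z'=e^{V/2}$. Let $\rho$ be the inner product of two independent uniform points of $\mathbb S$. Since $\E\rho^{2j}\le(2j-1)!!\,d^{-j}$,
\[
\frac{\E Z'^2}{(\E Z')^2}=\E\exp\Big(B^2\sum_{n\in S}\rho^n\Big)\le\E e^{V\rho^2}\le(1-2V/d)^{-1/2}.
\]
Also $Z\ge\gamma(|x|\ge\sqrt d/2)\,Z'$. By Chebyshev's inequality, $Z\ge\frac12e^{V/2}$ with probability $1-O(V/d)$.

Fix $x$ with $|x|\ge\sqrt d/2$. Tilting the law of $G$ by $e^{\varphi_0(x)}$ makes each $H_n(x/|x|)$ an $\mathcal N(B,1)$ variable. Therefore
\[
\E_G\int_{\mathcal T^c}e^{\varphi_0}d\gamma\le e^{V/2}\big(\gamma(|x|<\sqrt d/2)+2|S|e^{-\kappa^2/2}\big)\le e^{V/2}d^{-3}.
\]
We also have $\E_G\E_\gamma e^{2\varphi_0}\le e^{2V}$ and $\E_G\E_\gamma e^{h_n^2/4}\le\sqrt2$. By Markov's inequality, outside a further event of probability $O(1/d)$,
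\[
\pdata(\mathcal T^c)\le2d^{-2},\qquad\E_\gamma(\pdata/\gamma)^2\le4de^V,\qquad\max_{n\in S}\E_\gamma e^{h_n^2/4}\le d^2 .
\]
In particular $\KL(p_t\|\gamma)\le\KL(\pdata\|\gamma)\le V+\log(4d)\lesssim\Theta^2$.

Now apply the inequality $\E_{p_t}g\le\KL(p_t\|\gamma)+\log\E_\gamma e^g$ with $g=h_n^2/4$ and with $g=(|x|-\sqrt d)^2/8$. In the second case $\E_\gamma e^g=O(1)$ by Gaussian concentration. This proves \eqref{eq:mom}.
\end{proof}

\subsection{Verification of the assumptions}

\begin{lem}\label{lem:valid}
On the events of Lemmas~\ref{lem:field} and~\ref{lem:typical}, the triple \eqref{eq:inst} is an instance with $L=2$, and $\frac12I\preceq\nabla^2F\preceq\frac32I$.
\end{lem}

\begin{proof}
For $C_1$ large, \eqref{eq:der} gives
\begin{equation}\label{eq:sums}
B\sum_{n\in S}\frac{\sup|\nabla h_n|}{\sqrt n}\le\frac\Theta6,\qquad B\sum_{n\in S}\frac{\sup\|\nabla^2h_n\|}n\le\frac{\Theta}{\sqrt d}.
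\end{equation}
Together with \eqref{eq:par}, this yields
\begin{equation}\label{eq:sup}
|\nabla\varphi_t|\le\Theta\sqrt{n_*},\qquad\|\nabla^2\varphi_t\|\le\frac{\Theta n_*}{\sqrt d}\le\frac12,\qquad\|\nabla f-I\|\le\frac\Theta{\sqrt d}\le1 .
\end{equation}

\emph{Assumption~\ref{a1}.} The bounds on $\nabla^2F$ follow from \eqref{eq:sup}. The target is even, so the Brascamp--Lieb inequality gives $\E_{\pdata}|x|^2\le2d$. For $t>0$ and $\sigma^2=1-e^{-2t}$,
\[
-\nabla^2\log p_t(y)=\sigma^{-2}I-e^{-2t}\sigma^{-4}\operatorname{Cov}(X_0\mid X_t=y),
\]
where $X$ is the OU process started from $\pdata$. The posterior potential has Hessian $\nabla^2F+e^{-2t}\sigma^{-2}I$. By the Brascamp--Lieb and Cram\'er--Rao inequalities, the eigenvalues of $-\nabla^2\log p_t$ lie between the values of $c/(c\sigma^2+e^{-2t})$ at $c=\frac12$ and $c=\frac32$. They therefore lie in $[\frac12,\frac32]$.

\emph{Assumption~\ref{a2}.} The function $\psi_t=\log(p_t/\gamma)$ solves $\partial_t\psi=\cL\psi+|\nabla\psi|^2$. Its spatial derivatives are bounded, since $\varphi_0$ and all its derivatives are. The error of $\varphi$ in this equation is
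\[
r_t:=\partial_t\varphi_t-\cL\varphi_t-|\nabla\varphi_t|^2=-B\sum_ne^{-nt}(\cL+n)h_n-|\nabla\varphi_t|^2 .
\]
The score error $u_t=\nabla\varphi_t-\nabla\psi_t$ satisfies $u_0=0$ and
\[
\partial_tu=(\cL+2\nabla\psi\cdot\nabla)u+(2\nabla^2\varphi-I)u+\nabla r .
\]
Integration by parts gives $\E_{p_t}(\cL g+\nabla\psi\cdot\nabla g)=0$. Consequently
\[
\frac d{dt}\E_{p_t}g_t=\E_{p_t}(\partial_t+\cL)g_t=\E_{p_t}(\partial_t-\cL-2\nabla\psi\cdot\nabla)g_t .
\]
Take $g=|u|^2$ and use $2\nabla^2\varphi\preceq I$. We get $\frac d{dt}\E_{p_t}|u|^2\le2\E_{p_t}[u\cdot\nabla r]$, and so
\[
\|u_t\|_{L^2(p_t)}\le\int_0^\infty\|\nabla r_\tau\|_{L^2(p_\tau)}\,d\tau .
\]
By \eqref{eq:der}, \eqref{eq:eig} and \eqref{eq:mom}, the integral is at most a universal constant times
\[
B\sum_n\frac1n\cdot\frac{\ell\Theta n^{3/2}}{\sqrt d}+B^2\sum_{n,n'}\frac1{n+n'}\cdot\frac{\ell^2n\sqrt{n'}}{\sqrt d}\ \le\ 2\Theta^2\sqrt{n_*/d}.
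\]
By \eqref{eq:par}, $\Theta^2\sqrt{n_*/d}\le\Theta^{-8}\eps$. The score error is thus at most $\eps$ when $C_1$ is large.

\emph{Assumption~\ref{a3}.} The map $f$ is smooth and $f(x,0)=x$. It is $2$-Lipschitz by \eqref{eq:sup}. Its residual is
\[
\mathcal Rf=(\partial_tf-\nabla\varphi_t)-(\nabla f-I)\nabla\varphi_t .
\]
The second term has norm at most $\Theta^2\sqrt{n_*/d}\le\eps/2$. For the first, note that $\alpha_n'(t)/n-e^{-nt}$ vanishes when $t\le D/\sqrt n$. Otherwise its absolute value is at most $e^{-D\sqrt n}+2/(D\sqrt n)\le3/(D\sqrt n)$. By \eqref{eq:sums},
\begin{equation}\label{eq:fade}
|\partial_tf-\nabla\varphi_t|\le\frac3D\cdot\frac\Theta6=\frac\eps2 .
\end{equation}
Hence $|\mathcal Rf|\le\eps$ at every point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Run a given $(N,k)$-sampler on \eqref{eq:inst} with $G$ random. By padding, assume it makes exactly $N$ calls. Let $t_i$ be the time of call $i$, with $t_i=0$ for an exact call. Let $Y$ be the output and $\omega=Y/|Y|$; if $Y=0$, let $\omega$ be a fixed unit vector.

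\begin{lem}\label{lem:span}
With probability at least $1-d^{-3}$, there are numbers $b_i\in\R$ and $\rho_i\in(0,1]$, not depending on $n$, such that
\[
\mu_n:=\sum_{\text{\rm CM calls}}b_i\,\alpha_n(t_i)\rho_i^n+\sum_{\text{\rm other calls}}b_i\,n\,(\rho_ie^{-t_i})^n
\]
satisfies $|H_n(\omega)-\mu_n|\le\kappa$ for all $n\in S$.
\end{lem}

\begin{proof}
Condition on the sampler's own randomness. Let $x_i\in\mathbb S$ be the direction of query $i$, chosen arbitrarily if the query is $0$. Set $c_{i,n}=\alpha_n(t_i)/n$ for a CM call and $c_{i,n}=e^{-nt_i}$ otherwise. The answer is determined by the value and the gradient at $x_i$ of the polynomial $\sum_nc_{i,n}H_n$. These are the inner products of $G$ with the vectors
\[
\mathbf a_i=\big(c_{i,n}x_i^{\otimes n}\big)_n,\qquad
\mathbf g_i(v)=\Big(c_{i,n}\sum_{j=1}^nx_i^{\otimes(j-1)}\otimes v\otimes x_i^{\otimes(n-j)}\Big)_n,\quad v\in\R^d .
\]
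Let $R_i\subset\mathcal H$ be the span of all these vectors for the first $i$ calls, and let $\Pi_i$ be the orthogonal projection onto $R_i$.

Reveal $\Pi_iG$ after call $i$. The space $R_i$ is determined by what was revealed before that call. By induction, given everything revealed up to call $i$, the vector $(I-\Pi_i)G$ is standard Gaussian on $R_i^\perp$.

We next split the new information in each call into two parts. Fix $i$, and put $X=\operatorname{span}(x_1,\dots,x_i)$ and $\mathcal H_X=\bigoplus_nX^{\otimes n}$. For $j\le i$:
\begin{itemize}
\item $\mathbf a_j$ and the vectors $\mathbf g_j(v)$ with $v\in X$ lie in $\mathcal H_X$;
\item the vectors $\mathbf g_j(v)$ with $v\perp X$ lie in $\mathcal H_X^\perp$.
\end{itemize}
Both $R_{i-1}$ and $R_i$ therefore split along $\mathcal H_X\oplus\mathcal H_X^\perp$. Hence $R_i\ominus R_{i-1}=E_i\oplus E_i'$ with $E_i\subset\mathcal H_X$ and $E_i'\subset\mathcal H_X^\perp$. Here $\dim E_i\le1+\dim X\le i+1$, and $E_i'$ lies in the span of the gradient vectors $\mathbf g_j(v)$.

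Let $\mathbf e$ be the sum of the projections of $G$ onto the mutually orthogonal spaces $E_i$. For some $v_1,\dots,v_N\in\R^d$,
\begin{equation}\label{eq:split}
G=\sum_{i\le N}\mathbf g_i(v_i)+\mathbf e+(I-\Pi_N)G .
\end{equation}
Given the past, the projection onto $E_i$ is standard Gaussian on $E_i$. So $|\mathbf e|^2$ is stochastically dominated by a chi-square variable with $\sum_i(i+1)\le2N^2$ degrees of freedom. Thus $|\mathbf e|\le2N+\sqrt8\,\ell$, except with probability $d^{-4}$.

The output $\omega$ is determined by the revealed information. Given this information, the inner product of the $n$-th block of $(I-\Pi_N)G$ with $\omega^{\otimes n}$ is a centered Gaussian of variance at most $1$. These inner products are all at most $\sqrt{10}\,\ell$ in absolute value, except with probability $2|S|d^{-5}$.

Pair the $n$-th block of \eqref{eq:split} with $\omega^{\otimes n}$. Since $\sqrt8+\sqrt{10}<6$, we find that $H_n(\omega)$ is within $\kappa$ of
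\[
\sum_{i\le N}c_{i,n}\,n\,\langle x_i,\omega\rangle^{n-1}\langle v_i,\omega\rangle .
\]
Recall that $n$ is even. If $\langle x_i,\omega\rangle\ne0$, take $\rho_i=|\langle x_i,\omega\rangle|$ and $b_i=\langle v_i,\omega\rangle/\langle x_i,\omega\rangle$. Otherwise take $b_i=0$ and $\rho_i=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We show that $Y\notin\mathcal T$ on the event of Lemma~\ref{lem:span}.

The $k+1$ time windows $(\eta/m_l,\ 2D/\sqrt{m_l})$, $0\le l\le k$, are disjoint, because $2D/\sqrt{m_{l+1}}\le\eta/m_l$. The CM calls use at most $k$ times, so some window contains none of them. Let $m$ be the corresponding $m_l$, and consider the degrees $n=jm$ with $1\le j\le\Lambda$. Each CM call is of one of two types.
\begin{itemize}
\item If $t_i\ge2D/\sqrt m$, then $\alpha_n(t_i)=0$ for all these $n$.
\item If $t_i\le\eta/m$, then $t_i\sqrt n\le\sqrt\Lambda\le D$. So $\alpha_n(t_i)=1-e^{-nt_i}$ for all these $n$.
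\end{itemize}
To each CM call with $0<t_i\le\eta/m$, attach the interval $[z_i^-,z_i^+]=[(\rho_ie^{-t_i})^m,\rho_i^m]$. The remaining CM calls contribute nothing to $\mu_{jm}$. To each score or exact call, attach the point $z_i=(\rho_ie^{-t_i})^m$. Let $P$ be the polynomial given by Lemma~\ref{lem:poly}. Then
\[
\sum_{j\le\Lambda}\beta_j\mu_{jm}=\sum_{\text{intervals}}b_i\big(P(z_i^+)-P(z_i^-)\big)+\sum_{\text{points}}b_i\,m\,z_iP'(z_i)=0 .
\]
If $Y\in\mathcal T$, then $|B-\mu_n|\le2\kappa$ for all $n\in S$. Since $\sum_j\beta_j=1$, this would give
\[
B=\sum_j\beta_j(B-\mu_{jm})\le2\kappa/\eta,
\]
which contradicts $B=3\kappa/\eta$.

Hence $\Pr(Y\in\mathcal T)\le d^{-3}$. By Markov's inequality, $\Pr(Y\in\mathcal T\mid G)\le d^{-2}$ with probability at least $1-1/d$. Some $G$ satisfies this bound as well as the conclusions of Lemmas~\ref{lem:field} and~\ref{lem:typical}. By Lemma~\ref{lem:valid} it defines an instance of the required kind, and on that instance
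\[
\TV(q,\pdata)\ge\pdata(\mathcal T)-q(\mathcal T)\ge1-3d^{-2}\ge1-1/d . \qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:threshold}--\ref{cor:corrector}}\label{app:cor}

\begin{proof}[\bf Proof of Corollary~\ref{cor:threshold}]
Up to a factor $O(\log d)$, the first bound of Theorem~\ref{thm:upper} is $d$ raised to the power
\[
\frac{1/2-a(2^{k+1}-2)}{2^{k+1}-1}.
\]
This power is negative when $a>a_k$. Now let $a<a_k$. Since $N=o(\log^2d)$, we have $K=d^{o(1)}$. The left side of \eqref{eq:cond} is then $d^{a/a_k+o(1)}$, so Theorem~\ref{thm:lower} applies for large $d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:loglog}]
The upper bound is the second part of Theorem~\ref{thm:upper}. For $N\le\log_2\log d$ and fixed $\eps$, we have $\log(K/\eps)=O(\log\log d)$. So \eqref{eq:cond} holds with $k=N$ whenever $N\le\log_2\log d-\log_2\log\log d-C'$, for a suitable constant $C'$.
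\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:corrector}]
For small $c$ and large $d$, we have $K\le d^{1/20}$. Then $(K/\eps)^4\le d$, which is \eqref{eq:cond} with $k=1$.
\end{proof}

\section{Additional proofs}\label{app:grid}

The consistency assumption of \cite{lyu} is stated for the exponential integrator $\hat x=e^hx+(e^h-1)s(x,t+h)$. The hard instances satisfy it at every point.

\begin{lem}
In the setting of Lemma~\ref{lem:valid}, $|f(x,t+h)-f(\hat x,t)|\le\eps h$ for all $x\in\R^d$, $t\ge0$ and $0<h\le1/d$.
\end{lem}

\begin{proof}
Write $f(x,t)=x+g(x,t)$, and note that $\hat x-x=(e^h-1)\nabla\varphi_{t+h}(x)$. Then $f(x,t+h)-f(\hat x,t)$ equals
\[
\int_t^{t+h}(\partial_\tau f-\nabla\varphi_\tau)\,d\tau+\Big[\int_t^{t+h}\nabla\varphi_\tau\,d\tau-(e^h-1)\nabla\varphi_{t+h}\Big]+\big[g(x,t)-g(\hat x,t)\big].
\]
By \eqref{eq:fade}, \eqref{eq:sums} and \eqref{eq:sup}, the three terms have norm at most $\eps h/2$, $h^2(n_*+1)\Theta\sqrt{n_*}$ and $2h\Theta^2\sqrt{n_*/d}$. By \eqref{eq:par}, the last two sum to at most $4h\Theta^2d^{-1/4}\le\eps h/2$.
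\end{proof}

\end{document}
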